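# A BÉZOUT BOUND FOR THE FISCHER-BURMEISTER FLOW AND OTHER LIPSCHITZ SEMIALGEBRAIC FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Tunçel and Xiu [9] proved that the squared norm of the Fischer-Burmeister (FB) function on a Euclidean Jordan algebra has a Lipschitz gradient. We show that Lipschitz continuity yields a Bézout-type bound for trajectories. Along a trajectory of an $L$-Lipschitz semialgebraic vector field on $\mathbb R^n$, a polynomial of degree $d$ changes sign $O(d^n(1+LT))$ times in time $T$. The constant depends only on $n$ and the degree of the field, and the exponent $n$ is optimal. The bound also holds for polynomial vector fields on a ball, where the general bound of Novikov and Yakovenko is an iterated exponential. For linear complementarity problems over $n$-dimensional symmetric cones whose linear map has norm at most one, we deduce that the gradient flow of the FB merit function switches mode $2^{n^{\Theta(1)}}$ times per unit time in the worst case.

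**Key words:** *Fischer-Burmeister function, Euclidean Jordan algebra, Lipschitz continuity, mode switching, zero estimates*

**Mathematics Subject Classification:** *90C33, 34C08; 14P10, 34A38*

## 1 Introduction

The FB function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ turns the conditions $a\ge0$, $b\ge0$, $ab=0$ into one equation [5]. Gowda, Sznajder and Tao [7] showed that

$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{\frac12}$$

does the same on a Euclidean Jordan algebra $\mathcal J$ with symmetric cone $K$. Put $\Psi_{FB}:=\frac12\|\Phi_{FB}\|^2$. The solutions of the complementarity problem

$$x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0$$

are then the zeros of $\theta(x):=\Psi_{FB}(x,F(x))$. Liu, Zhang and Wang [11] proved that $\Psi_{FB}$ is differentiable, and Kong, Tunçel and Xiu [9] proved that its gradient is Lipschitz. For smooth $F$, this gives uniqueness of trajectories for the *FB flow*

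$$\dot x=-\nabla\theta(x),\tag{1.1}$$

the continuous model of descent on $\theta$ (see [10]).

Along (1.1), eigenvalues of $x$ and $F(x)$ change sign, and the trajectory may meet the set where $\theta$ is not smooth. Such events are called mode switches. Sussmann [16] bounded their number for vector fields made of finitely many extendable analytic pieces. Related finiteness theorems for complementarity systems are due to Shen and Pang [15], Pang and Shen [13], and Shen [14]. The gradient of $\Psi_{FB}$ has no such pieces, even for the orthant. It is only Lipschitz and semialgebraic. Non-oscillation of definable gradient trajectories, a qualitative property, is the subject of the recent preprint [17].

The quantitative problem is difficult already for polynomial vector fields on $\mathbb R^n$. There one asks how many zeros a polynomial of degree $d$ can have on a bounded piece of a trajectory. Khovanskii's theory [8] handles planar and Pfaffian systems. For general fields, Novikov and Yakovenko [12] obtained an iterated exponential bound. Binyamini [2] obtained $O(d^{2n(n+1)}\log d)$ for a fixed complex trajectory, assuming that the field has algebraic coefficients and constructible orbits. By contrast, the multiplicity of a single zero is $O(d^n)$, by estimates developed by Nesterenko, Gabrielov and Binyamini (see [6] and [2, Section 2.1]). This suggests the following question:

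> Do the Lipschitz constant and the degrees alone bound the number of switches, with the same order in $d$ as the multiplicity estimates?

We prove that they do. For an $L$-Lipschitz field of algebraic degree $\delta$, Theorem 4.1 bounds the number of sign switches in time $T$ by

$$(2n)^{cn^4}\,\delta^n\,d\,(d+\delta)^{n-1}(1+LT),$$

with an absolute constant $c$. To our knowledge, no bound polynomial in $d$ was known even for general polynomial fields with $n\ge3$. Our bound involves no higher derivatives, so the theorem of [9] is exactly what is needed to apply it to (1.1).

The proof builds on Khovanskii's idea of trading a transcendental equation for an algebraic Jacobian condition [8]. His method needs a triangular structure, which general flows lack. We use instead that the linearized flow stays close to the identity for a time proportional to $1/L$. Local choices of transversal directions are then joined by the standard zigzag argument in a double complex. Comte and Yomdin [3] earlier used the Lipschitz constant to bound the rotation of trajectories.

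Section 2 collects the preliminaries. Section 3 proves a Bézout inequality for maps whose derivative is nearly algebraic, and Section 4 applies it to flows. Section 5 treats the FB flow and complementarity systems. Section 6 lists open questions.

## 2 Preliminaries

Norms are Euclidean norms and their operator norms. The letter $c$ denotes absolute constants. Degree bounds are at least one.

For a function $\mu$ on an interval, let $\operatorname{sw}(\mu)$ be the supremum of all $l$ for which there are $t_0<\dots<t_l$ with $\mu(t_{i-1})\ne\mu(t_i)$ for every $i$. This is the *number of switches* of $\mu$. It is subadditive under subdivision into closed intervals and under forming tuples of functions. Signs take values in $\{-,0,+\}$, so $\operatorname{sw}(\operatorname{sign}h)$ also bounds the number of isolated zeros of $h$.

A continuous map $f$ on an open subset of $\mathbb R^n$ is *algebraic of degree $\delta$* if each component satisfies $Q_j(x,f_j(x))\equiv0$ for some nonzero polynomial $Q_j$ of degree at most $\delta$. Every continuous semialgebraic map has this property for some $\delta$.

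We use Bézout's inequality in the following form: $N$ polynomials in $N$ variables have at most as many nondegenerate common zeros as the product of their degrees. Section 5 also needs effective quantifier elimination.

**Theorem 2.1** (Theorem 14.16, [1]). *Let $S\subset\mathbb R^{\ell+k}$ be defined by sign conditions on $s$ polynomials of degree at most $D\ge2$. Membership in the projection of $S$ to $\mathbb R^\ell$ is determined by the signs of $(sD)^{O(k\ell)}$ nonzero polynomials of degree $D^{O(k)}$.*

**Lemma 2.2.** *If the graph of a continuous function over a dense set is such a projection, then the function is algebraic of degree $(sD)^{O(k\ell)}$.*

*Proof.* A graph has empty interior, so one of the polynomials vanishes at each of its points. Take their product and use continuity. □

For Euclidean Jordan algebras we follow [4, 9]. We use the trace inner product and write $e$ for the identity, $n$ for the dimension and $r\le n$ for the rank. The *inertia* of $x$ records its numbers of positive, zero and negative eigenvalues. The $r$ nonleading coefficients of the characteristic polynomial are polynomials in $x$ of degree at most $r$. Since all eigenvalues are real, the signs of these coefficients determine the inertia by Descartes' rule.

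**Theorem 2.3** (Theorem 4.1 and its proof, [9]). *The gradient of $\Psi_{FB}$ is globally Lipschitz, with constant $O(r^{10})$.*

If $a:=(x^2+y^2)^{1/2}$ is invertible, then $a\circ b=x+y$ has a unique solution $b$. In that case the gradient formula of [11] (Lemma 4.5 in [9]) reads

$$\nabla_x\Psi_{FB}=2x+y-a-x\circ b,\qquad \nabla_y\Psi_{FB}=x+2y-a-y\circ b.\tag{2.1}$$

## 3 A Bézout Inequality for Maps with Nearly Algebraic Derivative

For $k\ge1$ set

$$m_k:=(2k)^k+1,\qquad \Lambda_k:=8k^2m_k,\qquad \varepsilon_k:=\Lambda_k^{-k},\qquad \Gamma_k:=2(8k)^km_k^{k^2+k+1}.$$

**Definition 3.1.** A *framed system* of dimension $k\ge0$ and type $(s,\Delta,B)$ consists of the following data.

(i) An open set $U\subset\mathbb R^N$ and polynomials $Q_1,\dots,Q_{N-k}$ whose degrees have product at most $B$. Their gradients are independent at every point of $Y:=\{x\in U:Q_1(x)=\dots=Q_{N-k}(x)=0\}$.

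(ii) Polynomials $g_1,\dots,g_s$ of degree at most $\Delta$ such that $X:=\{x\in Y:g_1(x)\ge0,\dots,g_s(x)\ge0\}$ is compact.

(iii) Polynomial vector fields $D_1,\dots,D_k$ of degree at most $\Delta$, tangent to $Y$, and a $C^\infty$ map $p:Y\to\mathbb R^k$. If $k\ge1$, we require that for each $x\in X$ there is a real $\lambda\ne0$ with

$$\|Dp(x)-\lambda\,\mathrm{Id}\|<\varepsilon_k|\lambda|,\qquad Dp:=(D_jp_i)_{i,j}.\tag{3.1}$$

The map $p$ need not be algebraic or analytic.

**Theorem 3.2.** *In a framed system, every fibre of $p$ contains at most $B\,(\Gamma_k(s+k)\Delta)^k$ points of $X$. For $k=0$ this bound is read as $B$.*

For $k=0$ this is Bézout's inequality. Fix $k\ge1$. The induction step uses a construction and three lemmas.

By (3.1), near $X$ the map $p$ is a local diffeomorphism and the $D_j$ form a basis of the tangent space. Shrink $U$ so that the new $Y$ is a relatively compact neighborhood of $X$ in the old one, on which (3.1) holds. Adding small positive constants to the $g_a$ keeps $X$ compact and puts the old $X$ in its interior. Points of a fibre in the old $X$ then persist in all nearby fibres. So it suffices to bound almost every fibre in the new $X$.

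**The cutting polynomials.** We construct a finite indexed family $\mathcal H$ of polynomials, one member at a time, starting with the $g_a$. For $I\subset\mathcal H$, let $Y_I$ be the common zero set of $I$ in $Y$. Each member contains a small positive additive constant. By Sard's theorem, we choose it so that $0$ is a regular value of that member on $Y_I$ for every set $I$ of earlier members. Consequently, for every $I\subset\mathcal H$, the matrix

$$G_I(x):=(D_jh(x))_{h\in I,\ 1\le j\le k}$$

has rank $|I|$ on $Y_I$. Let $E_I(x)\subset\mathbb R^k$ be its row space.

Let $\mathcal W:=\{4k,8k,\dots,4km_k\}^k$. We identify a tuple $\tau\in\mathcal W^i$ with a $k\times i$ matrix. For $|I|=i$ and $x\in Y_I$, put

$$\kappa_I(\tau,x):=\frac{|\det(G_I\tau)|}{\sqrt{\det(G_IG_I^T)}},$$

with value $1$ when $i=0$. This is the $i$-dimensional volume spanned by the orthogonal projections of the columns of $\tau$ on $E_I(x)$.

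We define *admissible* sets $I$ and families $\mathcal N(I)$ by increasing size of $I$. The empty set is admissible, and $\mathcal N(\emptyset):=\{g_1,\dots,g_s\}$. For admissible $J$, let $\mathcal G(J)$ be the union of $\mathcal N(J')$ over all admissible $J'\subset J$. For $1\le i\le k$, the admissible sets of size $i$ are the sets $I=J\cup\{h\}$, where $J$ is admissible of size $i-1$ and $h\in\mathcal G(J)\setminus J$. For such $I$, the family $\mathcal N(I)$ consists of the new members

$$h_{I,\tau}:=\det(G_I\tau)^2-2\det(G_IG_I^T)+\eta_{I,\tau},\qquad \tau\in\mathcal W^i.$$

We take $\eta_{I,\tau}>0$ smaller than $\det(G_IG_I^T)$ throughout the compact set $X\cap Y_I$. On that set,

$$h_{I,\tau}\ge0\ \Rightarrow\ \kappa_I(\tau,\cdot)\ge1,\qquad\quad \kappa_I(\tau,\cdot)\ge2\ \Rightarrow\ h_{I,\tau}>0.\tag{3.2}$$

The family $\mathcal H$ is the union of all $\mathcal N(I)$.

By induction on $i=|I|$, members of $I$ have degree at most $(4k)^{i-1}\Delta$, entries of $G_I$ have at most twice that degree, and members of $\mathcal N(I)$ have degree at most $(4k)^i\Delta$. Also $|\mathcal G(J)|\le s+2^km_k^{k^2}$. Hence the number of pairs $(I,\tau)$, with $I$ admissible of size $i$ and $\tau\in\mathcal W^i$, is at most

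$$\big((s+k)\,2^km_k^{k^2+k}\big)^i.\tag{3.3}$$

**Two complexes.** A *face* is a nonempty set consisting of all points of $X$ with a given sign vector of $\mathcal H$. A face on which exactly the members of $I$ vanish is said to have *label* $I$. It is open in $Y_I$, and its closure is a compact manifold with corners. Orient $Y$ by $p$. Orient $Y_I$, and the faces with label $I$, by the orientation of $Y$ and the differentials of the members of $I$ in their order of construction. Let $\mathcal A_j$ be the free abelian group on the faces of dimension $j$, with the usual boundary operator $\partial_1$.

Let $\mathcal B_i$ be the free abelian group on $\mathcal W^i$, so that $\mathcal B_0$ is generated by the empty tuple. Set $\partial_2=0$ on $\mathcal B_0$ and

$$\partial_2(w_1,\dots,w_i):=\sum_{a=1}^i(-1)^{a-1}(w_1,\dots,\widehat{w_a},\dots,w_i).$$

Write $w*\tau$ for $\tau$ with $w$ put in front, and extend linearly. Then

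$$\partial_2(w*b)+w*\partial_2b=b.\tag{3.4}$$

On $\mathcal A_j\otimes\mathcal B_i$, the operators $\partial_1$ and $\partial_2$ act on separate factors and commute.

For a face $\sigma$ and $\tau\in\mathcal W^i$ with $i\le k+1$, consider the map

$$\sigma\times(0,\infty)^i\to\mathbb R^k,\qquad (x,t)\mapsto p(x)-\tau t.\tag{3.5}$$

Its extension to $\bar\sigma\times[0,\infty)^i$ is proper, because all entries of $\tau$ are positive. Almost every $y\in\mathbb R^k$ is a regular value of all the maps (3.5). Fix such a $y$. When $\dim\sigma+i=k$, let $[\sigma\otimes\tau]$ be the signed number of preimages of $y$. Extend $[\,\cdot\,]$ linearly to $\mathcal A_{k-i}\otimes\mathcal B_i$.

**Lemma 3.3.** *If $z_i\in\mathcal A_{k-i}\otimes\mathcal B_i$ satisfy $\partial_2z_{i+1}=\partial_1z_i$ for $0\le i<k$, then $|[z_0]|\le\sum_{i=1}^k|[z_i]|$.*

*Proof.* Suppose $\dim\sigma+i=k+1$. The preimage of $y$ in $\bar\sigma\times[0,\infty)^i$ is a compact oriented curve. It misses the corners of codimension at least two, and its endpoints lie on the facets. The signed number of endpoints is zero, so

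$$[\partial_1\sigma\otimes\tau]=(-1)^{\dim\sigma}[\sigma\otimes\partial_2\tau].\tag{3.6}$$

Fix $w\in\mathcal W$. Put $z_{k+1}:=0$ and $r_i:=[w*\partial_2z_i]$, so that $r_0=r_{k+1}=0$. By (3.4) and (3.6),

$$[z_i]=r_i+[\partial_2(w*z_i)]=r_i\pm[w*\partial_1z_i]=r_i\pm r_{i+1}.$$

Thus $|[z_0]|=|r_1|$ and $|r_i|\le|[z_i]|+|r_{i+1}|$. □

Let $z_0$ be the sum of all $k$-dimensional faces, tensored with the empty tuple. Since $Y$ is oriented by $p$, we have $[z_0]=\#(X\cap p^{-1}(y))$. For $z\in\mathcal A_j\otimes\mathcal B_i$, let $z(\sigma)\in\mathcal B_i$ be the coefficient of the face $\sigma$. The *weight* of an element of $\mathcal B_i$ is the sum of the absolute values of its coefficients.

**Lemma 3.4.** *There are $z_1,\dots,z_k$ as in Lemma 3.3 such that, for each face $\sigma$ with label $I$ of size $i$:*

*(a) $z_i(\sigma)=0$ unless $I$ is admissible, and then $z_i(\sigma)$ depends only on $I$ and the signs of $\mathcal G(I)$ on $\sigma$;*

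*(b) $z_i(\sigma)$ has weight at most $(2k)^i$;*

*(c) if $i\ge1$, then $h_{I,\tau}>0$ on $\sigma$ for each $\tau$ occurring in $z_i(\sigma)$.*

*Proof.* These statements hold for $z_0$. In (a), we assign the value $0$ to sign vectors in which some $g_a$ is negative. Suppose that $z_0,\dots,z_i$ have been constructed, with $i<k$. Let $\sigma$ have label $I$ of size $i+1$, and put $b:=(\partial_1z_i)(\sigma)$.

For $h\in I$, the face $\sigma$ locally divides $Y_{I\setminus\{h\}}$ into two sides $\sigma_h^\pm$. Their sign vectors differ from that of $\sigma$ only at $h$. Hence

$$b=\sum_{h\in I}\pm\big(z_i(\sigma_h^+)-z_i(\sigma_h^-)\big),$$

where each sign depends only on $I$ and $h$. By (a), a term can be nonzero only if $J:=I\setminus\{h\}$ is admissible and $h\in\mathcal G(J)$. In that case $I$ is admissible and $\mathcal G(J)\subset\mathcal G(I)$. So $b$ has property (a), and its weight is at most $(2k)^{i+1}<m_k$. Moreover $\partial_2b=0$. This is trivial for $i=0$, and otherwise follows from $\partial_2\partial_1z_i=\partial_1\partial_1z_{i-1}=0$.

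If $b=0$, put $z_{i+1}(\sigma):=0$. Otherwise fix $x\in\sigma$. Each $\tau$ occurring in $b$ has $\kappa_J(\tau,x)\ge1$ for some $J\subset I$ of size $i$, by (c), continuity and (3.2). Since $E_J(x)\subset E_I(x)$, the projections of its columns on $E_I(x)$ also span an $i$-volume of at least $1$. Let $\nu_\tau\in E_I(x)$ be a unit vector orthogonal to these projections. Then

$$\kappa_I(w*\tau,x)\ge|\langle w,\nu_\tau\rangle|.$$

Some coordinate of $\nu_\tau$ has modulus at least $1/k$. One grid step in that coordinate changes $\langle w,\nu_\tau\rangle$ by at least $4$. So at most a fraction $1/m_k$ of the vectors $w\in\mathcal W$ have $|\langle w,\nu_\tau\rangle|<2$.

Fewer than $m_k$ tuples occur in $b$. By (3.2), some $w$ therefore has $h_{I,w*\tau}>0$ at $x$, and hence on $\sigma$, for all of them. Take the first $w$ with this sign property in a fixed ordering of $\mathcal W$, and put $z_{i+1}(\sigma):=w*b$. This choice depends only on $I$ and the signs of $\mathcal G(I)$. Thus (a)–(c) hold, and $\partial_2(w*b)=b$ by (3.4). □

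**Lemma 3.5.** *Let $I$ be admissible of size $i\ge1$, let $\tau\in\mathcal W^i$, and suppose that $X_{I,\tau}:=X\cap Y_I\cap\{h_{I,\tau}\ge0\}$ is nonempty. Then $\tau$ has rank $i$. Let the rows of $R$ be an orthonormal basis of the orthogonal complement of its range. Then $X_{I,\tau}$ and $Rp$ belong to a framed system of dimension $k-i$ and type $(s+1,\Delta',B\Delta'^{\,i})$, where $\Delta':=(4k)^i\Delta$.*

*Proof.* By (3.2), $G_I\tau$ is invertible on $X_{I,\tau}$. Add the members of $I$ to the equations and $h_{I,\tau}$ to the inequalities. Write $G:=G_I$ and $\alpha:=\det(G\tau)$, and define the polynomial matrix

$$V:=\big(\alpha\,\mathrm{Id}-\tau\operatorname{adj}(G\tau)\,G\big)R^T.$$

Then $GV=0$ and $RV=\alpha\,\mathrm{Id}$. The fields $D'_j:=\sum_lV_{lj}D_l$ are therefore tangent to $Y_I$. Their degrees are at most $2i(4k)^{i-1}\Delta+\Delta\le\Delta'$.

It remains to check (3.1) when $i<k$. At a point of $X_{I,\tau}$, the matrix $\tau(G\tau)^{-1}G$ is unchanged if the rows of $G$ are orthonormalized. After this change $|\det(G\tau)|\ge1$, so $\|(G\tau)^{-1}\|\le\|\tau\|^{i-1}$. Since $\|\tau\|\le4k^2m_k$, we get $\|V\|\le|\alpha|(1+\|\tau\|^i)\le|\alpha|\Lambda_k^i$. Consequently,

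$$\|D'(Rp)-\lambda\alpha\,\mathrm{Id}\|=\|R(Dp-\lambda\,\mathrm{Id})V\|<\varepsilon_k\Lambda_k^i|\lambda\alpha|\le\varepsilon_{k-i}|\lambda\alpha|.\qquad\square$$

*Proof of Theorem 3.2.* We use induction on $k$. Let $\tau$ occur in $z_i(\sigma)$ with $i\ge1$. A preimage $(x,t)$ of $y$ under (3.5) has $x\in X_{I,\tau}$ and $Rp(x)=Ry$, and $x$ determines $t$. Lemmas 3.3 and 3.4 give

$$\#(X\cap p^{-1}(y))\le m_k\sum_{i=1}^k\ \sum_{(I,\tau),\,|I|=i}\#\{x\in X_{I,\tau}:Rp(x)=Ry\}.$$

By Lemma 3.5 and the induction hypothesis, each count on the right is at most $B(\Gamma_k(s+k))^{k-i}(4k)^{ik}\Delta^k$. By (3.3) and the definition of $\Gamma_k$, the total is at most

$$B(\Gamma_k(s+k)\Delta)^k\cdot m_k\sum_{i\ge1}(2m_k)^{-i}\le B(\Gamma_k(s+k)\Delta)^k.\qquad\square$$

## 4 The Switching Bound for Lipschitz Flows

We now turn to trajectories.

**Theorem 4.1.** *Let $\Omega$ be $\mathbb R^n$ or an open ball in $\mathbb R^n$. Let $f:\Omega\to\mathbb R^n$ be $L$-Lipschitz and algebraic of degree $\delta$. For every solution $\gamma:[0,T]\to\Omega$ of $\dot x=f(x)$ and every polynomial $P$ of degree at most $d$,*

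$$\operatorname{sw}(\operatorname{sign}P\circ\gamma)\le(2n)^{cn^4}\,\delta^n\,d\,(d+\delta)^{n-1}(1+LT).\tag{4.1}$$

*If $f$ is an $L$-Lipschitz polynomial field on $\Omega$ of degree at most $\delta$, then (4.1) holds without the factor $\delta^n$.*

For $n=1$ the trajectory is monotone, and there are at most $2d$ switches. Let $n\ge2$ and $\rho:=\varepsilon_{n-1}/(100\sqrt n)$. The map $p$ of Section 3 will label the trajectories of a smoothed field.

**Lemma 4.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, with $f_n(0)=1$ and $\|f(0)\|\le\sqrt n$. For $0<\eta\le\frac14$, let $f^\eta$ be a mollification of $f$ within uniform distance $\eta$. There is a $C^\infty$ map $p:\{\|x\|<2\rho\}\to\mathbb R^{n-1}$, constant along the trajectories of $f^\eta$ in this ball, such that*

$$\|(\partial p_i/\partial x_j)_{i,j<n}-\mathrm{Id}\|\le\tfrac12\varepsilon_{n-1},\qquad\|p'(x)f(x)\|\le10\sqrt n\,\eta.$$

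*Proof.* The field $f^\eta$ is $1$-Lipschitz. For $\|x\|\le\frac14$ it satisfies $f^\eta_n\ge\frac12$ and $\|f^\eta\|\le2\sqrt n$. If $\|x\|<2\rho$, the trajectory through $x$ therefore reaches $\{x_n=0\}$ at a time $t$ with $|t|\le4\rho$, and stays within distance $10\sqrt n\rho<\frac14$ of the origin. Let $p(x)$ be the point reached.

We have $p'(x)=\pi W$. Here $W$ is the derivative of the time-$t$ flow map, and $\pi$ is the projection onto $\{x_n=0\}$ along $f^\eta(p(x))$. Now $\|\pi\|\le5\sqrt n$, and Gronwall's inequality gives $\|W-\mathrm{Id}\|\le e^{4\rho}-1\le8\rho$. The first estimate follows because $\pi$ fixes $\{x_n=0\}$. The second follows from $p'f^\eta=0$ and $\|p'\|\le10\sqrt n$. □

*Proof of Theorem 4.1.* We may assume that $L>0$ and that $\gamma$ is not constant, so that $f$ never vanishes on $\gamma$. Extend $f$ to an $L$-Lipschitz field on $\mathbb R^n$ by composing with the projection onto $\bar\Omega$. Choose a closed ball $\Omega_0\subset\Omega$ containing the trajectory in its interior.

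Divide $[0,T]$ into at most $1+4\sqrt nLT/\rho$ intervals of length at most $\rho/(4\sqrt nL)$, and consider one of them. Translate, permute and reflect the coordinates, and rescale space and time, so that

$$L=1,\qquad\gamma(0)=0,\qquad f_n(0)=1=\max_j|f_j(0)|.$$

The degrees are unchanged. On this interval $\|\gamma\|\le\rho/2$.

*The algebraic data.* We may take the polynomials $Q_j(x,u_j)$ to be squarefree. Each has positive degree in $u_j$. Put

$$\chi_j:=\partial Q_j/\partial u_j,\qquad\chi:=\chi_1\cdots\chi_n,\qquad\omega:=\langle\nabla P(x),u\rangle.$$

The resultant of $Q_j$ and $\chi_j$ with respect to $u_j$ is a nonzero polynomial in $x$. So $\Sigma:=\{x\in\Omega:\chi(x,f(x))=0\}$ has measure zero.

*Making the crossings regular.* Suppose that $P\circ\gamma$ has different signs at each two consecutive times of $t_0<\dots<t_l$. Let $v_0>0$ be smaller than every nonzero $|P(\gamma(t_i))|$. After replacing $P$ by $-P$ if necessary, at least $l/2$ of the intervals $[t_{i-1},t_i]$ have $P\circ\gamma>v_0$ at one end and $P\circ\gamma<v_0/2$ at the other. This persists under small changes of the initial point.

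The flow maps are bi-Lipschitz. By Fubini's theorem, almost every trajectory spends a null set of times in $\Sigma$. Replace $\gamma$ by a nearby trajectory with this property. The $C^1$ function $P\circ\gamma$ maps those times to a null set, and its critical values also form a null set. Choose $v\in(v_0/2,v_0)$ outside both sets.

Since $(P\circ\gamma)'=\omega(\gamma,f(\gamma))$, the product $(\chi\omega)(x,f(x))$ is nonzero at every point $x$ of the trajectory with $P(x)=v$. By compactness, its square exceeds some $\zeta>0$ at all these points.

*The framed system.* Use the $n+1$ equations $P(x)=v$ and $Q_j(x,u_j)=0$ in $\mathbb R^{2n}$. Their gradients are independent where $\chi\omega\ne0$. By the implicit function theorem and the continuity of $f$, their solution set in a suitable open set $U$ is exactly

$$Y=\{(x,f(x)):x\in\Omega,\ \|x\|<2\rho,\ P(x)=v,\ \chi\omega\ne0\}.$$

The three inequalities $\|x\|^2\le\rho^2$, $x\in\Omega_0$ and $(\chi\omega)^2\ge\zeta$ define a compact set $X\subset Y$.

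For $j<n$, let $\mathbf e_j$ be the $j$th unit vector and put

$$V_j:=\omega\,\mathbf e_j-\frac{\partial P}{\partial x_j}u,\qquad D_j:=\chi\,\langle V_j,\nabla_x\rangle-\sum_{i=1}^n\frac{\chi}{\chi_i}\langle V_j,\nabla_xQ_i\rangle\frac{\partial}{\partial u_i}.$$

The fields $D_j$ are polynomial and annihilate $P$ and every $Q_i$. With $p$ from Lemma 4.2, on $Y$ we have

$$D_jp=\chi\omega\,\frac{\partial p}{\partial x_j}-\chi\,\frac{\partial P}{\partial x_j}\,p'(x)f(x).$$

The set $X$ does not depend on $\eta$, and $|\chi\omega|\ge\sqrt\zeta$ on it. So for small $\eta$, Lemma 4.2 gives (3.1) with $\lambda=\chi\omega$. We obtain a framed system of dimension $n-1$ and type $(3,\,2(d+n\delta),\,d\delta^n)$.

*Counting.* Let $\gamma^\eta$ be the trajectory of $f^\eta$ with the same initial point as $\gamma$. It converges uniformly to $\gamma$ as $\eta\to0$. For small $\eta$, it meets $\{P=v\}$ inside each of the chosen intervals, and all these crossing points lift to $X$. They are distinct because the last coordinate of $\gamma^\eta$ is increasing, and they lie in one fibre of $p$. Theorem 3.2 gives

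$$l\le2\,d\,\delta^n\big(2\Gamma_{n-1}(n+2)(d+n\delta)\big)^{n-1}.$$

Both $\Gamma_{n-1}^{\,n-1}$ and $1/\rho$ are at most $(2n)^{O(n^4)}$. Summing over the time intervals proves (4.1).

If $f$ is polynomial, omit the variables $u$ and the equations $Q_j$. Put $u=f(x)$, $\chi=1$ and $D_j=V_j$. The same argument gives a framed system of type $(3,\,2(d+\delta),\,d)$. □

**Proposition 4.3.** *The order $d^n$ in (4.1) is optimal in every dimension, even for linear fields and $LT\le1$.*

*Proof.* Take $f_j=\lambda_jx_j$ with rationally independent $\lambda_j\in(0,1)$, and $\gamma(t)=(e^{\lambda_jt})_j$. Distinct monomials restrict to distinct exponentials, so $P\circ\gamma\not\equiv0$ whenever $P\ne0$. By linear algebra, some nonzero $P$ of degree at most $d$ vanishes at $\binom{d+n}{n}-1\ge d^n/n!$ prescribed points of $\gamma([0,1])$. These zeros are isolated. □

For holomorphic solutions in complex time, Theorem 4.1 removes the arithmetic and constructibility assumptions of [2]. That paper also treats parametrized trajectories through singular points, which we do not.

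**Corollary 4.4.** *Let $f$ be a polynomial vector field on $\mathbb C^n$, let $\gamma$ be a holomorphic solution of $\dot x=f(x)$ on a domain in $\mathbb C$, and let $Z$ be a compact subset of that domain. There is a constant $C$ such that, whenever $\deg P\le d$ and $P\circ\gamma\not\equiv0$, the function $P\circ\gamma$ has at most $Cd^{2n}$ zeros in $Z$, counted with multiplicity.*

*Proof.* Cover $Z$ by finitely many squares whose concentric closed doubles lie in the domain. Given $P$, enlarge each square slightly so that its boundary contains no zero. If a square contains $N$ zeros, the argument principle forces at least $2N$ sign changes of $\operatorname{Re}P\circ\gamma$ on its boundary. Its sides give real trajectories of $\pm f$ and $\pm\mathrm if$ in a fixed ball of $\mathbb R^{2n}$. Apply Theorem 4.1. □

## 5 Mode Switches over Symmetric Cones

The *mode* of a pair $(x,y)$ is the triple of inertias of $x$, $y$ and $x^2+y^2$. It is determined by the signs of $3r$ polynomials in $(x,y)$ of degree at most $2r$. For the FB flow we take $y=F(x)$.

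**Theorem 5.1.** *Let $\dim\mathcal J=n$, and let $F$ be a polynomial map of degree at most $\nu$. Let $\Omega$ be $\mathcal J$ or an open ball, and suppose that $\nabla\theta$ is $L$-Lipschitz on $\Omega$. Every trajectory $[0,T]\to\Omega$ of (1.1) has at most*

$$(2n)^{cn^4}\nu^{cn^3}(1+LT)$$

*mode switches. A finite $L$ exists on every ball. If $F(x)=Mx+q$, then for every $q$ and every initial point the number of switches is at most*

$$(2n)^{cn^4}\big(1+(1+\|M\|^2)T\big).$$

*Proof.* Theorem 2.3 gives a finite $L$ on balls. In the affine case it gives $L=O(r^{10})(1+\|M\|^2)$ on $\mathcal J$.

The equation $x\circ z=e$ is solvable exactly when $x$ has no zero eigenvalue. Such $x$ are dense, and for them $x^2+y^2$ is invertible. Over this dense set, the graph of each coordinate of $\nabla\theta=\nabla_x\Psi_{FB}+F'(x)^T\nabla_y\Psi_{FB}$ is a projection of the set defined by (2.1) and

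$$y=F(x),\quad x\circ z=e,\quad a=w^2,\quad a^2=x^2+y^2,\quad a\circ b=x+y.$$

These are $O(n)$ equations of degree at most $2\nu$ in $O(n)$ variables. By Lemma 2.2, $\nabla\theta$ is algebraic of degree $(2n\nu)^{O(n^2)}$. Apply Theorem 4.1 to the $3r$ polynomials that determine the mode. □

The same method bounds the switches of the linear complementarity system

$$\dot z=A_1z+A_2x+v,\qquad y=Mx+A_3z+q,\qquad x,y\in K,\quad\langle x,y\rangle=0,\tag{5.1}$$

with state $z\in\mathbb R^m$.

**Theorem 5.2.** *Suppose that, for each $q'$, the complementarity problem with $F(x)=Mx+q'$ has a unique solution, and that this solution is $\ell$-Lipschitz in $q'$. Put $N:=m+\dim\mathcal J$. Every solution of (5.1) on $[0,T]$ has at most*

$$(2N)^{cN^4}\big(1+(\|A_1\|+\ell\|A_2\|\|A_3\|)T\big)$$

*mode switches.*

*Proof.* Eliminating $x$ gives $\dot z=f(z)$, where $f$ has Lipschitz constant $\|A_1\|+\ell\|A_2\|\|A_3\|$. Write $x$ and $y$ as squares. The graphs of the components of $f$ are then projections of sets defined by $O(N)$ conditions of degree at most $2r$ in $O(N)$ variables. So are the sets of states where one of the $3r$ mode polynomials has a given sign. By Theorem 2.1 and Lemma 2.2, $f$ is algebraic of degree $N^{O(N^2)}$, and the mode is determined by the signs of $N^{O(N^2)}$ polynomials in $z$ of degree $N^{O(N)}$. Apply Theorem 4.1 to each. □

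The hypothesis holds for strongly monotone $M$ on every symmetric cone, and for $P$-matrices on the orthant.

Finally, we show that no bound polynomial in the dimension holds for the FB flow.

**Theorem 5.3.** *For each integer $J\ge1$ there are $n=O(J^3)$ and an affine map $F(x)=Mx+q$ with $\|M\|\le1$ such that, for $K=\mathbb R^n_+$, some trajectory of (1.1) has at least $2^J$ mode switches in $[0,1]$.*

*Proof.* Let $\psi:=\phi^2/2$ and $\sigma(a):=\psi_b(a,1)$. The function $\sigma$ is analytic, and $\sigma(a)=a^3/2+O(a^4)$. We first produce many sign changes in a triangular system

$$\xi_j'=\sum_{i<j}\mu_{ij}\sigma(\xi_i),\qquad1\le j\le n,\quad s\in[0,2].\tag{5.2}$$

Put $T_0(s):=s-1$ and $T_{j+1}:=2T_j^2-1$. The Chebyshev polynomial $T_J$ has $2^J$ strict sign changes. Consider the $O(J^3)$ sums of derivatives

$$z_{j\alpha\beta}:=T_j^{(\alpha)}+T_j^{(\beta)},\qquad0\le j\le J,\quad0\le\alpha,\beta\le J-j.$$

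At level $j=0$ their derivatives are constant. By Leibniz's rule and polarization, each derivative at level $j+1$ is a linear combination of squares of functions at level $j$.

Choose $a_0>0$ with $\sigma(a_0)\sigma''(a_0)\ne0$. Locally uniformly in $z$,

$$z^2=\lim_{h\to0}\frac{\sigma(a_0+hz)+\sigma(a_0-hz)-2\sigma(a_0)}{h^2\sigma''(a_0)}.$$

Replace every square by this quotient. Represent each variable $z$ below level $J$ by the two variables $a_0\pm hz$. Supply constants through a first variable $\xi_1\equiv a_0$, and keep $z_{J00}$ as the last variable $\xi_n$. The result has the form (5.2). For small $h$, the variable $\xi_n$ has at least $2^J$ strict sign changes and all other variables stay positive.

We now realize (5.2) as a limit of FB flows. Set $q_i:=\epsilon^{2i}$ and $M_{ij}:=-\mu_{ij}\epsilon^{2(j-i)-1}$ for $i<j$, with all other entries zero. Substitute $x_j=\epsilon^{2j}\xi_j$ and $t=\epsilon s$. Since $\nabla\psi$ is positively homogeneous of degree one, (1.1) becomes

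$$\xi_j'=-\epsilon\,\psi_a(\xi_j,b_j)+\sum_{i<j}\mu_{ij}\psi_b(\xi_i,b_i),\qquad b_i:=1-\sum_{j>i}\mu_{ij}\epsilon^{4(j-i)-1}\xi_j.$$

As $\epsilon\to0$, we have $\|M\|\to0$, and the solution converges uniformly on $[0,2]$ to that of (5.2). For small $\epsilon$, the inertia of $x$ therefore switches at least $2^J$ times in $[0,2\epsilon]\subset[0,1]$. □

## 6 Final Remarks

Theorem 4.1 bounds the switches of a Lipschitz semialgebraic flow with the optimal order in $d$. Continuity alone would not suffice: the planar field $\|x\|^{-1/2}(-x_2,x_1)$, extended by zero at the origin, is continuous and semialgebraic and has circular orbits of arbitrarily high frequency.

For affine $F$ with $\|M\|\le1$, Theorems 5.1 and 5.3 place the worst number of switches of the FB flow in unit time, over algebras of dimension at most $n$, between $2^{\Omega(n^{1/3})}$ and $2^{O(n^4\log n)}$. We do not know the correct power of $n$, nor whether the constant in (4.1) can be reduced to $n^{O(n)}$. Our results concern continuous trajectories on finite time intervals. Whether the same bound holds for the iterates of the gradient method, uniformly in a constant step size, is a question we leave open.

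## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[2] G. Binyamini, Zero counting and invariant sets of differential equations, arXiv:1510.00120.

[3] G. Comte and Y. Yomdin, Rotation of trajectories of Lipschitz vector fields, *J. Differential Geom.* 81 (2009) 601–630.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[5] A. Fischer, A special Newton-type optimization method, *Optimization* 24 (1992) 269–284.

[6] A. Gabrielov, Multiplicity of a zero of an analytic function on a trajectory of a vector field, in *The Arnoldfest*, Fields Inst. Commun. 24, Amer. Math. Soc., 1999, pp. 191–200.

[7] M.S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004) 203–232.

[8] A.G. Khovanskii, *Fewnomials*, Amer. Math. Soc., Providence, 1991.

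[9] L. Kong, L. Tunçel and N. Xiu, The Fischer-Burmeister complementarity function on Euclidean Jordan algebras, *Pac. J. Optim.* 6 (2010) 423–440.

[10] L.-Z. Liao, H. Qi and L. Qi, Solving nonlinear complementarity problems with neural networks: a reformulation method approach, *J. Comput. Appl. Math.* 131 (2001) 343–359.

[11] Y. Liu, L. Zhang and Y. Wang, Some properties of a class of merit functions for symmetric cone complementarity problems, *Asia-Pac. J. Oper. Res.* 23 (2006) 473–496.

[12] D. Novikov and S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, *Ann. Inst. Fourier* 49 (1999) 563–609.

[13] J.-S. Pang and J. Shen, Strongly regular differential variational systems, *IEEE Trans. Automat. Control* 52 (2007) 242–255.

[14] J. Shen, Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems, *SIAM J. Optim.* 24 (2014) 2023–2056.

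[15] J. Shen and J.-S. Pang, Linear complementarity systems: Zeno states, *SIAM J. Control Optim.* 44 (2005) 1040–1066.

[16] H.J. Sussmann, Bounds on the number of switchings for trajectories of piecewise analytic vector fields, *J. Differential Equations* 43 (1982) 399–418.

[17] *Non-oscillation of gradient trajectories for definable potentials*, preprint, arXiv:2612.33902, 2026.
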